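\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{The Sample Complexity of Causal Bounds\\ with a Known Confounder Distribution}
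\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data logged by an agent that acted on a hidden confounder determine the mean reward of an action only up to an interval. When the marginal distribution of the confounder is known, the sharp endpoints are values of non-convex programs, and they have been used to accelerate bandit learning. We ask how many logged samples are needed to learn these endpoints to accuracy $\epsilon$, when rewards are binary and the observed context takes $d$ values. The answer depends on how the overlap level $\kappa$ of the observed data compares with the largest gap $g$ between consecutive subset sums of the confounder's probabilities. If $g\le\kappa$, the known marginal never narrows Manski's interval, and the sample complexity is $\Theta(\epsilon^{-2})$. If $\kappa<g<1$, it is $\Theta(d/(\epsilon^2\log d))$ down to $\epsilon=\exp(-d^{1-\gamma})$, for every $\gamma\in(0,1)$. This range is nearly the largest possible: for small $\kappa$ and $\epsilon\le\exp(-Cd)$, the sample complexity becomes $\Theta(d/\epsilon^2)$. The upper bounds rest on a dimension-free Lipschitz inequality and on a general theorem for estimating non-additive functionals through random blocks of contexts. For transfer learning, we show that exploiting the narrower interval to stop exploring an arm can require $\Omega(d/\log d)$ samples, even when the arm is excluded by a constant margin.
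\end{abstract}

\section{Introduction}

A learner who inherits another agent's log often cannot see everything that the agent saw. The log records a context $W$, an action $A$ and a reward $Y$, but omits a variable $U$ that influenced both the action and the reward. The mean reward of an action is then not identified, although it lies in the interval of \citet{manski}. Such intervals can shorten online exploration \citep{zb}.

The population distribution of $U$ may be known even though its individual values are missing. A census, for instance, reports the distribution of an attribute that was removed from the log for privacy. \citet{lp} proposed using this marginal to narrow the interval. \citet{gyz} formulated the sharp bounds as non-convex programs over all joint distributions with the two given marginals, and built transfer learning algorithms on them.

These programs take the distribution of $(A,Y,W)$ as input, and that distribution has to be estimated. \citet[Section 3.4]{gyz} control the resulting error through Lipschitz constants. Their constants require a positive lower bound on the joint density of all four variables, which the log cannot verify, and they grow with the number of contexts. This leaves a basic question: \emph{how much offline data does it take to learn the sharp bounds, and how does the amount depend on the known distribution of $U$?}

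Manski's endpoints are probabilities of observable events, so they can be learned at a cost that does not depend on the number of contexts. We show that every distribution of a non-constant confounder that is able to improve on these endpoints also makes the cost nearly linear in the number of contexts.

\subsection{Our Contributions}

\paragraph{A criterion for an informative marginal, and stability.}
We identify the distributions of $U$ that can narrow Manski's interval by a condition on subset sums (Theorem~\ref{thm:gap}). We also prove that the sharp bounds are Lipschitz in both marginals (Theorem~\ref{thm:lip}). The constant depends only on overlap in the observed data, and its order is optimal.

\paragraph{Matching bounds on the sample complexity.}
Theorem~\ref{thm:main} is our main result. With $d$ contexts, the sample complexity is of order $\epsilon^{-2}$ for an uninformative marginal and of order $d/(\epsilon^2\log d)$ for every informative, non-degenerate one. The second rate holds whenever $\log(1/\epsilon)\le d^{1-\gamma}$. For small overlap levels, the logarithmic saving disappears once $\log(1/\epsilon)\ge Cd$.

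\paragraph{Estimation of non-additive functionals.}
The sharp bound is not a sum over contexts, because all contexts compete for the mass of the same confounder states. We prove that, after a random partition of the contexts, any $\exp(d^{1-\gamma})$ Lipschitz functions of each block can be estimated simultaneously with a logarithmic saving (Theorem~\ref{thm:blocks}). No convexity or symmetry is needed.

\paragraph{A limit on transfer learning.}
With exact bounds, an arm whose upper bound is below the optimal reward is pulled $\mathcal O(1)$ times. With $o(d/\log d)$ offline samples, any learner with a reasonable worst-case guarantee pulls such an arm $\Omega(\log T)$ times in some model (Theorem~\ref{thm:bandit}).

\subsection{Related Works}

\paragraph{Causal bounds with side information.}
The closest works are \citet{lp} and \citet{gyz}, which introduced the bounds studied here. The first discusses sample sizes through a rule of thumb, and the second gives the error propagation result described above. Neither gives a lower bound on the offline sample size, and we know of no earlier minimax analysis of these bounds. \citet{duarte} compute bounds in general discrete models by polynomial programming. \citet{jwk} assume that the confounder has small entropy, and find the entropy below which their bounds improve on the assumption-free ones. Theorem~\ref{thm:gap} answers the analogous question for sharp bounds and a fully known marginal.

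\paragraph{Causal effects with many discrete contexts.}
Without a hidden confounder, and under overlap, \citet{zeng} show that the plug-in estimator from $N$ samples has error $\mathcal O(d/N+N^{-1/2})$. They prove a lower bound of order $d/(N\log N)+N^{-1/2}$ for $d\lesssim N\log N$, and \citet{tan} report a matching estimator. The rate $\sqrt{d/(N\log d)}$ found here is slower. In particular, root-$N$ estimation is impossible for any growing $d$.

\paragraph{Functionals on large alphabets.}
Logarithmic savings over plug-in estimation are well known for additive functionals such as the $\ell_1$ distance \citep{vv,jhw}. For a general symmetric functional, one can first estimate the distribution up to relabeling. \citet{hjw} show that this step beats the empirical distribution only up to $N\approx d^3$. Our method reaches $N\approx\exp(d^{1-\gamma})$. Our $d/(\epsilon^2\log d)$ lower bound is a reduction from the tolerant testing bound of \citet{cjkl}.

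\paragraph{Techniques.}
The greedy argument for subset sums goes back to \citet{kakeya}. The proof of Theorem~\ref{thm:blocks} combines localization by a pilot sample \citep{hjw}, the conditioning argument of \citet{montanari} and \citet{rt}, sequential coupling \citep{marton}, and a Poisson version of Wasserstein deconvolution \citep{caillerie,nguyen}. The high-accuracy lower bound uses the classical encoding of integer equations as a subset sum \citep{karp}. It also uses codes of large dual distance, a familiar source of lower bounds in property testing \citep{bhr}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:structure} treats informativeness and stability, Section~\ref{sec:sample} the sample complexity, and Section~\ref{sec:bandit} the consequence for bandits. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Compatible Models and Causal Bounds}
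The action $A$ takes finitely many values (at least two), $Y\in\{0,1\}$, $W\in[d]$ with $d\ge2$, and $U\in[m]$. The distribution $\nu$ of $U$ is known, and we order it as $\nu_1\ge\dots\ge\nu_m>0$. A \emph{model} consists of a joint distribution of $(W,U)$, a policy that draws $A$ given $(W,U)$, and success probabilities $q(a,w,u)$ for $Y$. It is \emph{compatible} with $(P,\nu)$ if $(A,Y,W)\sim P$ and $U\sim\nu$.

Fix an arm $a$. Its mean reward is $\mu_a=\E[Y\mid\mathrm{do}(A=a)]=\E\,q(a,W,U)$. The \emph{sharp causal bounds} $l(P,\nu)$ and $h(P,\nu)$ are the minimum and maximum of $\mu_a$ over compatible models. Replacing $Y$ by $1-Y$ exchanges their roles, so we work with $h$.

For each context let $v_w=(x_w,z_w,r_w)$, where
\begin{gather*}
x_w=P(A=a,Y=1,W=w),\qquad z_w=P(A=a,Y=0,W=w),\\
r_w=P(A\ne a,W=w).
\end{gather*}
We call these the success, failure and untreated masses. Put $v=(v_w)_{w\in[d]}$, $\bar x=\sum_wx_w$ and $\bar z=\sum_wz_w$. Manski's interval is $[\bar x,1-\bar z]$.

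\paragraph{Notation.}
For vectors and arrays, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the Euclidean norm. We write $v_B=(v_w)_{w\in B}$, $\TV$ for total variation distance, and $W_2$ for the quadratic Wasserstein distance. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $d$, $N$ or $\epsilon$.

\subsection{Offline Data}
Our overlap condition involves observed variables only.

\begin{assumption}[Observed overlap]\label{asp:overlap}
For a given $\kappa\in(0,1/4]$, we have $P(A=a,Y=y\mid W=w)\ge\kappa$ for $y\in\{0,1\}$ and every context of positive probability.
\end{assumption}

Let $\cP_{d,\kappa}$ be the class of such $P$. The corresponding arrays form the set
\[
\cV=\{v\in\cK^d:|v|=1\},\qquad \cK=\{(x,z,r)\in\R_+^3:\min(x,z)\ge\kappa(x+z+r)\}.
\]

\begin{definition}[Sample complexity]
$N^*(d,\epsilon)$ is the least $N$ for which some possibly randomized estimator $\widehat h$, given $\nu$, $\kappa$ and $N$ independent samples from $P$, satisfies $\PP(|\widehat h-h(P,\nu)|>\epsilon)\le1/5$ for all $P\in\cP_{d,\kappa}$.
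\end{definition}

\subsection{The Gain over Manski's Bound}
Within one context, let $b_u$ be the mass of state $u$, let $e_u$ be the probability of choosing $a$ there, and let $f_u$ be the failure probability of $a$. For $b\in\R_+^m$ with $|b|=x+z+r$, define
\[
F((x,z,r);b)=\min\Bigl\{\sum_ub_u(1-e_u)f_u:\ e,f\in[0,1]^m,\ \sum_ub_ue_u=x+z,\ \sum_ub_ue_uf_u=z\Bigr\}.
\]
The objective is the mass of untreated units that would fail under $a$. Feasible choices in all contexts extend to a model that reproduces $P$: on $\{A\neq a\}$, draw $(A,Y)$ from $P(\cdot\mid A\ne a,W)$. Hence
\begin{equation}\label{eq:D}
h(P,\nu)=1-\bar z-D(v;\nu),\qquad
D(v;\nu)=\min\Bigl\{\sum_wF(v_w;b_w):\ |b_w|=|v_w|,\ \sum_wb_w=\nu\Bigr\}.
\end{equation}
Thus $D\ge0$ is what knowing $\nu$ gains over Manski's upper bound.

A \emph{split} is a decomposition $v_w=\sum_uv_{wu}$ with $v_{wu}\in\R_+^3$ and $\sum_w|v_{wu}|=\nu_u$. Substituting $v_{wu}=b_u(e_u(1-f_u),\,e_uf_u,\,1-e_u)$ in context $w$, and taking $f_u=0$ wherever $e_u=0$, gives
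\begin{equation}\label{eq:split}
D(v;\nu)=\min_{\text{splits}}\sum_{w,u}\varphi(v_{wu}),\qquad \varphi(x,z,r)=\frac{rz}{x+z},\quad\varphi(0,0,r)=0.
\end{equation}
This is a rewriting of the discrete program of \citet{gyz}, with no positive lower bound on the cells and with the value of a cell in which $a$ is never played made explicit.

\section{Informativeness and Stability of Causal Bounds}\label{sec:structure}

\subsection{When the Marginal Is Informative}

\begin{definition}[Gap]
With $\tau_i=\sum_{j>i}\nu_j$, the gap of $\nu$ is $g=\max_{i\in[m]}(\nu_i-\tau_i)$.
\end{definition}

The gap equals the largest distance between consecutive subset sums of $\nu$; see Appendix~\ref{app:gap}. It is positive, and it equals $1$ only when $U$ is constant.

\begin{theorem}\label{thm:gap}
For every $P$, we have $D(v;\nu)\le(g-\bar x)_+$. The sharp bounds equal Manski's bounds for all $P\in\cP_{d,\kappa}$ if and only if $g\le\kappa$.
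\end{theorem}

\begin{example}
The Bernoulli$(0.1)$ confounder in the experiments of \citet{gyz} has $g=0.8$. The uniform distribution has $g=1/m$. The distribution $(2^{-1},2^{-2},\dots,2^{1-m},2^{1-m})$ has $g=2^{1-m}$. For large $m$ it is therefore uninformative, although its entropy is below two bits.
\end{example}

\subsection{Dimension-Free Error Propagation}

\begin{theorem}\label{thm:lip}
Let $P,P'\in\cP_{d,\kappa}$ have arrays $v,v'$, and let $\nu,\nu'$ be any distributions on $[m]$. Then
\[
|h(P,\nu)-h(P',\nu')|\le\frac{2|v-v'|+|\nu-\nu'|}{\kappa}.
\]
\end{theorem}

\begin{example}[The factor $1/\kappa$ is needed]
Let $\nu=(\frac12,\frac12)$, and put all mass on one context with vector $(\kappa,\frac12+t,\frac12-\kappa-t)$. At $t=0$ the failures fill one state, so $D=0$. For $t>0$, each state holds failure mass at least $t$ and success mass at most $\kappa$, so $D\ge(\frac12-\kappa-t)\,t/(\kappa+t)$. The slope at zero is of order $1/\kappa$. With $\kappa=0$ the sharp bound is discontinuous, although arm $a$ is played half of the time.
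\end{example}

\begin{corollary}[Plug-in estimation]\label{cor:plug}
Let $\widehat h$ be the value of \eqref{eq:D} at a point of $\cV$ nearest in $\ell_1$ to the empirical array. For every $P\in\cP_{d,\kappa}$, with probability at least $1-\delta$,
\[
|\widehat h-h(P,\nu)|\le\frac4\kappa\cdot\frac{\sqrt{3d}+\sqrt{2\log(1/\delta)}}{\sqrt N}.
\]
\end{corollary}

\section{Sample Complexity of Causal Bounds}\label{sec:sample}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Fix $\nu$ and $\kappa$. There are constants $\epsilon_0,C>0$ such that the following hold for all $d\ge2$ and $0<\epsilon\le\epsilon_0$.
\begin{enumerate}[label=(\alph*)]
\item If $g\le\kappa$, then $N^*(d,\epsilon)\asymp\epsilon^{-2}$.
\item If $\kappa<g<1$, then $d/(\epsilon^2\log d)\lesssim N^*(d,\epsilon)\lesssim d/\epsilon^2$. Moreover, for every $\gamma\in(0,1)$,
\[
N^*(d,\epsilon)\asymp\frac{d}{\epsilon^2\log d}\qquad\text{whenever }\epsilon\ge\exp(-d^{1-\gamma}).
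\]
\item If $g<1$ and $\kappa\le g^2/10$, then
\[
N^*(d,\epsilon)\asymp\frac d{\epsilon^2}\qquad\text{whenever }\epsilon\le\exp(-Cd).
\]
\end{enumerate}
The implied constants depend only on $\nu$, $\kappa$ and, where it appears, $\gamma$.
\end{theorem}

The excluded case $g=1$ is the unconfounded problem of \citet{zeng}. For every non-constant $U$, both (b) and (c) apply once $\kappa$ is small enough.

\subsection{Estimation via Random Blocks}

Suppose that the contexts are partitioned into blocks. The blocks interact in \eqref{eq:D} only through their shares of $\nu$, and a share can be specified to sufficient precision with $\mathcal O(m\log(mdN))$ bits. It is therefore enough to estimate the value of each block at each possible share. The next theorem does this for arbitrary block functions. Its proof uses no property of $\cK$ other than closedness.

\begin{theorem}\label{thm:blocks}
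Let $\gamma\in(0,1)$. For every $B\subset[d]$, let $\cG_B$ be a known family of at most $\exp(d^{1-\gamma})$ functions $\cK^B\to\R$, each $1$-Lipschitz in $\ell_1$. There is a randomized procedure that, given $N$ samples from any $v\in\cV$, outputs a partition $B_1,\dots,B_J$ of $[d]$ and a number $\widehat G$ for each $j$ and $G\in\cG_{B_j}$, such that with probability at least $9/10$,
\[
\sum_{j=1}^J\ \max_{G\in\cG_{B_j}}\bigl|\widehat G-G(v_{B_j})\bigr|\le C_\gamma\sqrt{\frac d{N\log d}}.
\]
The constant $C_\gamma$ depends only on $\gamma$.
\end{theorem}

The proof is Bayesian. Under any prior, conditioning on the counts of a small random set of contexts makes the parameters of a random block close to independent in transport distance. Lipschitz functions of the block then concentrate. The saving $\sqrt{\log d}$ is the resolution at which Poisson noise can be deconvolved from counts whose law is known to polynomial accuracy.

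\begin{corollary}\label{cor:blocks}
If $m\log(2mdN)\le d^{1-\gamma}$, there is an estimator such that, for every $P\in\cP_{d,\kappa}$, with probability at least $4/5$,
\[
|\widehat h-h(P,\nu)|\le\frac{C'_\gamma}\kappa\sqrt{\frac d{N\log d}}.
\]
\end{corollary}

\subsection{Lower Bounds}

Both lower bounds start from one construction. A single heavy context, which we call the anchor, occupies most of $\nu$. The remaining contexts then behave as if the confounder were binary, with a rare state of any prescribed small mass $\beta$.

\begin{lemma}[Anchor]\label{lem:anchor}
Let $\kappa<g<1$. There are $\lambda\in(0,1/4]$ and $\omega\in(0,1/2]$, depending only on $(\nu,\kappa)$, with the following property. For each $\beta\in[0,\lambda]$ there is $v_0\in\cK$ with $|v_0|=1-\lambda$ such that, for all $v_1,\dots,v_k\in\cK$ of total mass $\lambda$, the array $v=(v_0,\dots,v_k)$ satisfies
\begin{align}
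D(v;\nu)&\ge\inf_o\Bigl\{\sum_{w=1}^k\varphi(v_w-o_w)+\omega\Bigl(\sum_{w=1}^k|o_w|-\beta\Bigr)_+\Bigr\},\label{eq:anchor-low}\\
D(v;\nu)&\le\inf_o\Bigl\{\sum_{w=1}^k\bigl[\varphi(v_w-o_w)+\varphi(o_w)\bigr]:\ \sum_{w=1}^k|o_w|=\beta\Bigr\}.\label{eq:anchor-up}
\end{align}
Here $0\le o_w\le v_w$ coordinatewise. If $\kappa\le g^2/10$, one can take $\omega=1/2$.
\end{lemma}

The gain vanishes when the rare state can hold the smaller of $z_w$ and $r_w$ for every context. Deciding whether it can is a question about an $\ell_1$ distance, which gives the first lower bound.

\begin{proposition}\label{prop:low1}
If $\kappa<g<1$, then $N^*(d,\epsilon)\gtrsim d/(\epsilon^2\log d)$ for all $d\ge d_0$ and $\epsilon\le\epsilon_0$, where $d_0$ and $\epsilon_0$ depend only on $(\nu,\kappa)$.
\end{proposition}

When the rare state is too small, choosing the contexts that use it is a knapsack problem. At exponential precision its solutions can encode a linear code, and the sharp bound then measures the distance from an unknown word to that code.

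\begin{proposition}\label{prop:low2}
If $g<1$ and $\kappa\le g^2/10$, then $N^*(d,\epsilon)\gtrsim d/\epsilon^2$ for all $d\ge d_0$ and $\epsilon\le e^{-Cd}$, where $d_0$ and $C$ depend only on $(\nu,\kappa)$.
\end{proposition}

\section{Transfer Learning with Finite Offline Data}\label{sec:bandit}

Consider two arms $a$ and $a'$. A learner knows $\nu$ and $\kappa$, receives $N$ offline samples, and then plays $T$ rounds in which it sees only rewards. Let $\mu^*$ be the larger mean and $n_a(T)$ the number of pulls of $a$. Expectations include the offline samples. Call the learner \emph{safe} if its expected regret is at most $T^{3/4}$ in every model compatible with $\nu$ and some $P\in\cP_{d,\kappa}$. For large $T$, UCB is safe without using the log.

Given the exact bound, truncated UCB pulls $a$ only $\mathcal O(1)$ times when $h<\mu^*$ \citep[Theorem 5]{gyz}. The next result determines the dependence on $d$ of the offline cost of this guarantee, up to a factor $\log d$.

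\begin{theorem}\label{thm:bandit}
Let $\kappa<g<1$. There are constants $\Delta,c,C>0$, depending only on $(\nu,\kappa)$, such that the following hold for $d,T\ge C$.
\begin{enumerate}[label=(\alph*)]
\item If $N\le cd/\log d$, every safe learner has $\E\,n_a(T)\ge c\log T$ in some such model with $h(P,\nu)\le\mu^*-\Delta$.
\item If $N\ge C(d+\log T)$, some safe learner has $\E\,n_a(T)\le C$ in every such model with $h(P,\nu)\le\mu^*-\Delta$.
\end{enumerate}
\end{theorem}

The cost in (a) arises even though the online problem has two arms and no contexts.

\section{Conclusions}

Over an overlap class, a known distribution of a non-constant confounder either leaves Manski's interval unchanged or makes the sample complexity of the sharp bounds nearly linear in the number of contexts. The gap between its subset sums decides which case occurs. The logarithmic saving over the plug-in guarantee persists to almost exponential accuracy and, for small overlap levels, is then lost.

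Several questions remain. The estimator in Corollary~\ref{cor:blocks} comes from the minimax theorem, and we make no claim about computing it efficiently. We determine $N^*$ only up to a factor $\log d$ between the accuracy ranges in Theorem~\ref{thm:main}(b) and (c), and at exponential accuracy when $g^2/10<\kappa<g$. We have not optimized the dependence of $N^*$ on $\nu$ and $\kappa$, and we have treated only binary rewards.

\clearpage
\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:structure}}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\begin{proof}
We first show that every $t\in[0,1]$ admits a set $S\subset[m]$ with $t\le\nu(S)\le t+g$. Start with a budget of $1-t$, scan the states in order, and take each state whose mass fits in the remaining budget. After step $i$, the remaining budget is at most $\tau_i+g$. This holds for $i=0$. It is preserved when state $i$ is taken, and if state $i$ is skipped, the budget is below $\nu_i\le\tau_i+g$. The final budget is thus at most $g$, and the skipped states form the required set. Conversely, no subset sum lies strictly between $\tau_i$ and $\nu_i$ when $\tau_i<\nu_i$. So $g$ is the largest distance between consecutive subset sums.

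Take $t=\bar z$. Fill $S$ first with all failure mass, then with success mass, and finally with untreated mass, until it holds $\nu(S)$. Put the rest in $S^c$. Within $S$ and within $S^c$, spread the mass over the states in proportion to $\nu$. Cells outside $S$ have no failures and cost nothing in \eqref{eq:split}. Since $\varphi(x,z,r)\le r$, the cells in $S$ cost at most $(\nu(S)-\bar z-\bar x)_+\le(g-\bar x)_+$.

Assumption~\ref{asp:overlap} gives $\bar x,\bar z\ge\kappa$. If $g\le\kappa$, then $h=1-\bar z$, and $l=\bar x$ by symmetry. If $g=1$, then $D=\sum_w\varphi(v_w)$, which is positive whenever some $r_w>0$. If $\kappa<g<1$, then \eqref{eq:close-far} below, with $Q$ uniform and $t=1$, gives an array with $D>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip} and Corollary \ref{cor:plug}}

\begin{lemma}\label{lem:one}
Let $v,v'\in\cK$ and $b,b'\in\R_+^m$, with $|b|=|v|$ and $|b'|=|v'|$. Then
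\[
F(v';b')\le F(v;b)+\kappa^{-1}\bigl(|b-b'|+\tfrac12|v-v'|\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $v'=(x',z',r')\ne0$. Take $(e,f)$ optimal for $(v,b)$ and use it with the masses $b'$. The objective increases by at most $|b-b'|$. The resulting vector $v''=(x'',z'',r'')$ satisfies $|v''|=|v'|$ and $|v''-v|\le|b-b'|$. Each coordinate of $v''-v'$ is therefore at most
\[
t:=\tfrac12|v''-v'|\le\tfrac12\bigl(|v-v'|+|b-b'|\bigr)
\]
in absolute value. We correct $v''$ in two steps.

First we make the untreated mass equal to $r'$. If $r''>r'$, multiply every $1-e_u$ by $r'/r''$. The objective does not increase and the failure mass does not decrease. If $r''<r'$, multiply every $e_u$ by $(x'+z')/(x''+z'')$. The objective increases by at most $r'-r''\le t$, and the success mass does not increase. In all cases the new success and failure masses satisfy $\tilde x-x'=z'-\tilde z\le t$.

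Next we correct $f$. If $\tilde z\ge z'$, multiply every $f_u$ by $z'/\tilde z$, which does not increase the objective. Otherwise multiply every $1-f_u$ by $x'/\tilde x$. Each $f_u$ rises by at most $t/x'$, so the objective rises by at most $tr'/x'$.

The two steps cost at most $t(1+r'/x')\le t/\kappa$. The claim follows because $1+1/(2\kappa)\le1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Let $b=(b_w)$ be optimal for $D(v;\nu)$, and view it as the law of $(W,U)$. Couple $W$ maximally with a variable $W'$ of law $(|v'_w|)_w$, and $U$ maximally with $U'\sim\nu'$. The law $b'$ of $(W',U')$ is feasible for $D(v';\nu')$, and $|b-b'|\le|v-v'|+|\nu-\nu'|$. Summing Lemma~\ref{lem:one} over contexts, and then exchanging the two problems, gives
\begin{equation}\label{eq:Dlip}
|D(v;\nu)-D(v';\nu')|\le\kappa^{-1}\bigl(\tfrac32|v-v'|+|\nu-\nu'|\bigr).
\end{equation}
Now use \eqref{eq:D} and $|\bar z-\bar z'|\le\frac12|v-v'|$.
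\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plug}]
The empirical array $\widehat v$ satisfies $\E|\widehat v-v|\le\sqrt{3d/N}$. By McDiarmid's inequality, $|\widehat v-v|$ exceeds its mean by more than $\sqrt{2\log(1/\delta)/N}$ with probability at most $\delta$. Projection onto $\cV$ at most doubles the error, and Theorem~\ref{thm:lip} applies.
\end{proof}

\section{Proofs for Section \ref{sec:sample}}

\subsection{Proof of Theorem \ref{thm:blocks}}

For a distribution $\pi$ on $\R_+^3$, let $\mathsf P\pi$ be the law of a count vector generated as follows. Draw $\theta\sim\pi$, and then draw three independent Poisson variables whose means are the coordinates of $\theta^2/2$.

\begin{lemma}[Deconvolution]\label{lem:deconv}
Let $\pi,\pi'$ be supported in one cube of side $R$ in $\R_+^3$. For an absolute constant $C$ and every $\Lambda\ge1$,
\[
W_2^2(\pi,\pi')\le C\Lambda^{-2}+CR^2e^{3\Lambda^2}\,\TV(\mathsf P\pi,\mathsf P\pi').
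\]
\end{lemma}

\begin{proof}
Let $X\sim\Poi(t^2/2)$. By the Poisson representation of the noncentral chi-square law, a chi-square variable with $1+2X$ degrees of freedom is distributed as $(t+Z)^2$, where $Z$ is standard normal. Its square root, multiplied by a random sign, is distributed as $\pm t+Z$ with a fair sign. Let $\bar\theta$ and $\bar\theta'$ be draws from $\pi$ and $\pi'$ with independent fair signs on the coordinates. Applying this transformation to each count shows that $\bar\theta+Z$ and $\bar\theta'+Z$, with $Z$ standard normal in $\R^3$, are within total variation distance $\tau:=\TV(\mathsf P\pi,\mathsf P\pi')$.

Let $\psi$ be the probability density proportional to $(\sin(y/4)/y)^4$. It has finite variance, and its Fourier transform $\widehat\psi$ is continuously differentiable and supported in $[-1,1]$. Define $k_\Lambda$ by $\widehat k_\Lambda(s)=\widehat\psi(s/\Lambda)e^{s^2/2}$. Cauchy--Schwarz and Plancherel give
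\[
\|k_\Lambda\|_{L^1}\lesssim\|\widehat k_\Lambda\|_{L^2}+\|\widehat k_\Lambda'\|_{L^2}\lesssim\Lambda^{3/2}e^{\Lambda^2/2}\lesssim e^{\Lambda^2}.
\]
Convolution with $k_\Lambda^{\otimes3}$ turns the density of $Z$ into that of $\xi/\Lambda$, where $\xi\sim\psi^{\otimes3}$. Let $\xi'$ have the same law. By Young's inequality, the independent sums $\bar\theta+\xi/\Lambda$ and $\bar\theta'+\xi'/\Lambda$ are within total variation distance $Ce^{3\Lambda^2}\tau$.

Couple these sums maximally, and extend the coupling to their summands. Let $\theta,\theta'$ be the coordinatewise absolute values of $\bar\theta,\bar\theta'$. When the sums agree, $\|\theta-\theta'\|\le(\|\xi\|+\|\xi'\|)/\Lambda$. Otherwise $\|\theta-\theta'\|^2\le3R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Constants in this proof depend only on $\gamma$. We call the sum in the theorem the loss. Evaluating all functions at a point $\tilde v\in\cV$ has loss at most $|\tilde v-v|\le2$. This settles the case $N<d/\log d$. With $\tilde v$ the projected empirical array, it also settles the case of bounded $d$. So assume that $N\ge d/\log d$ and that $d$ is large.

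\paragraph{Step 1: Localization.}
Put $n=N/80$ and take two batches of samples with independent $\Poi(n)$ sizes. They require more than $N$ samples with probability at most $1/40$. Put $\theta_w=\sqrt{2nv_w}$ coordinatewise, so that $\sum_w\|\theta_w\|^2=2n$. In each batch, the $3d$ counts are independent Poisson variables with means $\theta^2/2$.

The Chernoff bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give $\PP(|\sqrt{2X}-t|\ge y)\le2e^{-y^2/2}$ for $X\sim\Poi(t^2/2)$. Hence the first batch yields cubes $Q_w\subset\R_+^3$ of side $R=4\sqrt{\log d}$ such that $\theta_w\in Q_w$ for all $w$, except with probability $6/d\le1/40$.

Fix the cubes, and let $\Theta$ be the compact set of parameters $\theta\in\prod_wQ_w$ that come from $\cV$. We may assume it is nonempty. By Markov's inequality at level $1/20$, it suffices to find a procedure that uses the second batch and has expected loss $\lesssim\sqrt{d/(n\log d)}$ throughout $\Theta$.

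Clipping each $\widehat G$ to the interval spanned by $G$ on $\cV$ never increases the loss. For clipped procedures the loss is bounded and Lipschitz in $v$, and the law of the data is continuous in total variation. Their risk functions are thus equicontinuous, and we may replace $\Theta$ by a finite net. On a finite parameter set, the minimax risk of randomized procedures equals the supremum of the Bayes risks. It therefore suffices to bound the Bayes risk of an arbitrary finitely supported prior on $\Theta$. We now fix such a prior.

\paragraph{Step 2: Conditioning.}
Cut each cube into at most $(4\log d+1)^3\le d$ subcubes of side at most $(\log d)^{-1/2}$. Draw an independent uniform permutation $\sigma$ of $[d]$. From now on, $v_i$, $\theta_i$, $c_i$ and $X_i$ denote the vector, parameter, subcube and second-batch counts of context $\sigma(i)$. The sequence $(\sigma(i),\theta_i,X_i)_{i\in[d]}$ is exchangeable.

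Let $k=\lceil d^{1-\gamma/2}\rceil$ and $M=\lceil d^{1-\gamma/4}\rceil$, so that $M+k\le d$. Let $S_*$ be the last $k$ positions. The chain rule for mutual information gives
\[
\sum_{s=0}^{M-1}I(X_{s+1};c_{S_*}\mid\sigma,X_1,\dots,X_s)\le H(c_{S_*}\mid\sigma)\le k\log d.
\]
Fix an $s<M$ whose term is at most $k\log d/M$, and put $\cH=(\sigma,X_1,\dots,X_s)$. By exchangeability and monotonicity of mutual information,
\begin{equation}\label{eq:info}
I(X_i;c_S\mid\cH)\le\frac{k\log d}M
\end{equation}
for every set $S\subset\{s+1,\dots,d\}$ of at most $k$ positions and every $i>s$ outside $S$.

The first block is $\{1,\dots,s\}$, if this is nonempty. Divide the other positions into consecutive blocks of size $k$, the last possibly smaller. There are $J\le d/k+2$ blocks. Let $S_i$ be the set of predecessors of $i$ in its block. Let $\pi_i$ be the law of $\theta_i$ given $\cH$, and let $\tilde\pi_i$ be its law given $(\cH,c_{S_i})$.

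For $i>s$, the corresponding conditional laws of $X_i$ are $\mathsf P\pi_i$ and $\mathsf P\tilde\pi_i$. Pinsker's inequality and \eqref{eq:info} give
\[
\E\,\TV(\mathsf P\tilde\pi_i,\mathsf P\pi_i)\lesssim d^{-\gamma/8}\sqrt{\log d}.
\]
Lemma~\ref{lem:deconv} with $\Lambda^2=(\gamma/48)\log d$ then yields $\E\,W_2^2(\tilde\pi_i,\pi_i)\lesssim1/\log d$. For $i\le s$ we use $W_2^2\le3R^2$. Since $MR^2\lesssim d/\log d$, we obtain
\begin{equation}\label{eq:w2}
\sum_{i=1}^d\E\,W_2^2(\tilde\pi_i,\pi_i)\lesssim\frac d{\log d}.
\end{equation}

\paragraph{Step 3: Coupling with independent coordinates.}
For each $i$, take an optimal coupling of $\tilde\pi_i$ and $\pi_i$. Using fresh randomness, draw a pair $(\tilde\theta_i,\theta'_i)$ from this coupling conditioned on $\tilde\theta_i\in c_i$. The earlier draws in the block depend only on $(\cH,c_{S_i})$ and on fresh randomness. Given those draws and $(\cH,c_{S_i})$, the subcube $c_i$ therefore has the law induced by $\tilde\pi_i$, and the new pair has the law of the optimal coupling. In particular, $\theta_i'$ has conditional law $\pi_i$. So, given $\cH$, the vector $\theta'_B$ has law $\bigotimes_{i\in B}\pi_i$ for each block $B$.

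Both $\theta_i$ and $\tilde\theta_i$ lie in $c_i$, so \eqref{eq:w2} gives $\sum_i\E\|\theta_i-\theta_i'\|^2\lesssim d/\log d$. Also $\sum_i\E\|\theta_i'\|^2=2n$. Put $v_i'=(\theta_i')^2/(2n)\in\cK$. By Cauchy--Schwarz,
\begin{equation}\label{eq:transport}
\E|v-v'|\le\frac1{2n}\Bigl(\sum_i\E\|\theta_i-\theta_i'\|^2\Bigr)^{1/2}\Bigl(\sum_i\E\|\theta_i+\theta_i'\|^2\Bigr)^{1/2}\lesssim\sqrt{\frac d{n\log d}}.
\end{equation}

\paragraph{Step 4: The estimator.}
For each block $B$ and $G\in\cG_B$, set $\widehat G=\E[G(v'_B)\mid\cH]$. This depends only on the prior and on $\cH$. The loss is at most
\[
|v-v'|+\sum_j\max_{G\in\cG_{B_j}}\bigl|G(v'_{B_j})-\widehat G\bigr|.
\]
Let $\delta_i$ be the $\ell_1$ diameter of $\{t^2/(2n):t\in Q_{\sigma(i)}\}$. Each coordinate of this set varies by at most $R(y+R)/n$, where $y$ is the corresponding coordinate of $\theta_i$. Since $d\lesssim n\log d$,
\[
\sum_i\delta_i^2\le\frac{6R^2(2n+3dR^2)}{n^2}\lesssim\frac{\log^3d}n.
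\]
Given $\cH$, the bounded differences inequality shows that $G(v'_B)-\widehat G$ is sub-Gaussian with variance proxy $\frac14\sum_{i\in B}\delta_i^2$. Apply the sub-Gaussian maximal inequality in each block, and then Cauchy--Schwarz over the blocks. This gives
\[
\E\sum_j\max_{G\in\cG_{B_j}}\bigl|G(v'_{B_j})-\widehat G\bigr|
\lesssim\Bigl(d^{1-\gamma}J\sum_i\delta_i^2\Bigr)^{1/2}
\lesssim\sqrt{\frac{d^{1-\gamma/2}\log^3d}n}\lesssim\sqrt{\frac d{n\log d}}.
\]
Together with \eqref{eq:transport}, this bounds the Bayes risk as required.
\end{proof}

\subsection{Proof of Corollary \ref{cor:blocks}}

\begin{proof}
For $B\subset[d]$, $v_B\in\cK^B$ and $\rho\in[0,1]^m$, define
\[
G_B(v_B;\rho)=\min\Bigl\{\sum_{w\in B}F(v_w;b_w)+\frac1\kappa\Bigl|\sum_{w\in B}b_w-\rho\Bigr|:\ b_w\in\R_+^m,\ |b_w|=|v_w|\Bigr\}.
\]
This function is $(1/\kappa)$-Lipschitz in $\rho$. It is also $(3/\kappa)$-Lipschitz in $v_B$. To see this, replace $v_w$ by $v_w'$ and rescale $b_w$ to mass $|v_w'|$, choosing it arbitrarily if $b_w=0$. Then $b_w$ moves by at most $|v_w-v_w'|$, and Lemma~\ref{lem:one} applies.

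For every partition $B_1,\dots,B_J$ and every $v\in\cV$, we claim that
\begin{equation}\label{eq:decomp}
D(v;\nu)=\min\Bigl\{\sum_jG_{B_j}(v_{B_j};\rho_j):\ \rho_j\ge0,\ \sum_j\rho_j=\nu\Bigr\}.
\end{equation}
The block sums of an optimizer of \eqref{eq:D} show that the right side is at most $D(v;\nu)$. Conversely, take any feasible $(\rho_j)$ and $(b_w)$, and put $\nu'=\sum_wb_w$. The objective is at least $D(v;\nu')+|\nu'-\nu|/\kappa$, which is at least $D(v;\nu)$ by \eqref{eq:Dlip}.

Let $\cG_B$ consist of the functions $(\kappa/3)G_B(\cdot\,;\rho)$, with $\rho$ in the grid of mesh $1/(mdN)$. There are at most $(2mdN)^m\le\exp(d^{1-\gamma})$ of them. Apply Theorem~\ref{thm:blocks}. Define $\widehat D$ by \eqref{eq:decomp}, replacing each term by its estimate at a grid point nearest to $\rho_j$. With probability at least $9/10$,
\[
|\widehat D-D(v;\nu)|\le\frac{3C_\gamma}\kappa\sqrt{\frac d{N\log d}}+\frac1{\kappa N}.
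\]
By Chebyshev's inequality, the empirical frequency $\widehat z$ is within $2/\sqrt N$ of $\bar z$ with probability at least $15/16$. Take $\widehat h=1-\widehat z-\widehat D$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:anchor}}

\begin{proof}
Let $v=(x,z,r)$ with $x+z>0$, and let $o=(o_x,o_z,o_r)$ satisfy $0\le o\le v$. Since $(r-o_r)(z-o_z)\ge rz-\max(z,r)|o|$, we have
\begin{equation}\label{eq:cell}
\varphi(v-o)\ge\frac{(r-o_r)(z-o_z)}{x+z}\ge\frac z{x+z}\bigl(\min(z,r)-|o|\bigr)_+.
\end{equation}
Choose $i$ with $\nu_i-\tau_i=g$, and put $\alpha=\nu_i\in[g,1)$. Whenever we place mass outside state $i$, we spread it over the other states in proportion to $\nu$. By homogeneity of $\varphi$, those states then cost the same as a single state. Sums over $w$ below exclude the anchor.

\paragraph{Case 1: $1-\alpha\le\kappa$.}
Take $\lambda=1-\alpha$, $\omega=1/2$, $r_0=\lambda-\beta$ and $x_0=z_0=(1-2\lambda+\beta)/2$. Then $x_0=z_0\ge1/4\ge r_0$, so $v_0\in\cK$.

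For \eqref{eq:anchor-up}, place $r_0$ and the vectors $o_w$ outside state $i$, and everything else in state $i$. The anchor costs nothing.

For \eqref{eq:anchor-low}, take any split, and let $o_0$ and $o_w$ be the parts outside state $i$. Then $r_0-|o_0|=\sum_w|o_w|-\beta$. Keep only the costs in state $i$, and apply \eqref{eq:cell} to the anchor.

\paragraph{Case 2: $1-\alpha>\kappa$.}
Take
\[
\lambda=\min\Bigl\{\kappa,\frac{g-\kappa}2,1-\alpha-\kappa\Bigr\},\qquad
\omega=\min\Bigl\{\frac12,\frac{g(g-\kappa)}{4\kappa}\Bigr\},
\]
and $v_0=(\kappa,\ 1-\alpha-\beta,\ \alpha-\kappa-\lambda+\beta)$. Then $x_0,z_0\ge\kappa$ and $r_0\ge\tau_i+(g-\kappa)/2$, so $v_0\in\cK$. If $\kappa\le g^2/10$, then $\omega=1/2$.

For \eqref{eq:anchor-up}, place $z_0$ and the vectors $o_w$ outside state $i$, and everything else in state $i$. Again the anchor costs nothing.

For \eqref{eq:anchor-low}, take any split. At least $(g-\kappa)/2$ of the anchor's untreated mass lies in the first $i$ states, and $i\le1/g$. So some state $u\le i$ holds at least $g(g-\kappa)/2$ of it. Let $y$ be the anchor's failure mass in state $u$, and let $o_w$ be the part of $v_w$ outside $u$. The total mass outside $u$ is at most $1-\alpha=z_0+\beta$, and it includes the anchor's failure mass $z_0-y$. Since also $\sum_w|o_w|\le\lambda\le\kappa$, we get $\sum_w|o_w|-\beta\le\min(y,\kappa)$. Consequently
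\[
\varphi(v_{0u})\ge\frac{g(g-\kappa)}2\cdot\frac y{\kappa+y}\ge\frac{g(g-\kappa)}{4\kappa}\min(y,\kappa)\ge\omega\Bigl(\sum_w|o_w|-\beta\Bigr)_+.
\]
Adding the costs of the other contexts in state $u$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low1}}\label{app:low1}

We use the tolerant uniformity testing bound of \citet[Theorem 1.1 and Corollary 3.2]{cjkl}, in the case where the two distances have ratio two.

\begin{lemma}[\citealt{cjkl}]\label{lem:tolerant}
There are absolute constants $c,t_0,k_0>0$ with the following property. For $k\ge k_0$ and $0<t\le t_0$, any test that distinguishes $\TV(Q,\Unif[k])\le t/2$ from $\TV(Q,\Unif[k])\ge t$ with probability at least $4/5$ needs at least $ck/(t^2\log k)$ samples from $Q$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:low1}]
Let $k=d-1$ and $t\in(0,1]$. Take the anchor for $\beta=\lambda(2-t)/6$. For a distribution $Q$ on $[k]$, put
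\[
x_w=z_w=\frac\lambda6\Bigl(Q_w+\frac1k\Bigr),\qquad r_w=\frac\lambda{3k},\qquad w\in[k].
\]
These vectors have total mass $\lambda$, and they lie in $\cK$ because $r_w\le2z_w$. Assign the untreated mass to one other arm, with a fixed reward distribution, and call the resulting law $P_Q$. One sample from $Q$ suffices to simulate one sample from $P_Q$. The total $\bar z$ does not depend on $Q$, and
\[
M_Q:=\sum_{w\in[k]}\min(z_w,r_w)=\frac\lambda6\bigl(2-\TV(Q,\Unif[k])\bigr).
\]

Suppose that $M_Q\le\beta$. Let $o_w$ contain all of the smaller of the failure and untreated masses, and none of the other. Add success mass until $\sum_w|o_w|=\beta$, which is possible because $\sum_{w\in[k]}x_w=\lambda/3\ge\beta$. Then $\varphi(o_w)=\varphi(v_w-o_w)=0$, so \eqref{eq:anchor-up} gives $D=0$.

In general, \eqref{eq:anchor-low} and \eqref{eq:cell} give
\[
D\ge\inf_{y\ge0}\bigl\{\tfrac12(M_Q-y)_++\omega(y-\beta)_+\bigr\}\ge\omega(M_Q-\beta).
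\]
We conclude that
\begin{equation}\label{eq:close-far}
\TV(Q,\Unif[k])\ge t\ \Longrightarrow\ D=0,\qquad
\TV(Q,\Unif[k])\le\frac t2\ \Longrightarrow\ D\ge\frac{\omega\lambda t}{12}.
\end{equation}
An estimator of $h$ with accuracy $\epsilon$ thus solves the testing problem with $t=30\epsilon/(\omega\lambda)$, and Lemma~\ref{lem:tolerant} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low2}}

\begin{proof}
Let $\ell=\lfloor(d-1)/36\rfloor$, which we take to be large. Contexts that are not used below get mass zero.

\paragraph{Step 1: A code.}
By \citet[Lemma 1.9]{hlw}, there are sets $\Gamma(1),\dots,\Gamma(\ell)\subset[\lceil3\ell/4\rceil]$, each of size at most $32$, such that any $j\le\ell/320$ of them cover at least $20j$ points. In every such nonempty subfamily, some point is covered exactly once, since otherwise at most $16j$ points would be covered. Let $\cC\subset\{0,1\}^\ell$ consist of the words
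\[
\chi_i=\sum_{j\in\Gamma(i)}y_j\bmod2,\qquad y\in\{0,1\}^{\lceil3\ell/4\rceil}.
\]
The code has at most $2^{\lceil3\ell/4\rceil}$ words, and a uniform word $\chi\in\cC$ satisfies
\begin{equation}\label{eq:dual}
\E\prod_{i\in S}(-1)^{\chi_i}=0\qquad\text{whenever }1\le|S|\le\ell/320.
\end{equation}

\paragraph{Step 2: A subset sum that encodes the code.}
A binary word $(\sigma_1,\dots,\sigma_\ell)$ belongs to $\cC$ if and only if there are binary variables $y_j$ and $c_{ij}$ with
\[
\sigma_i+\sum_{j\in\Gamma(i)}y_j-2\sum_{j=1}^{16}c_{ij}=0,\qquad i\in[\ell].
\]
List all $k\le18\ell$ variables as $\sigma_1,\dots,\sigma_k$, starting with the word. Each left side has absolute value at most $33$. Adding the equations with multipliers $100^{i-1}$ therefore gives one equivalent equation $\sum_wa_w\sigma_w=0$, with integers $|a_w|\le100^\ell$.

Add $k$ further variables with $a_w=0$, so that every solution can be padded to have exactly $k$ ones. Put
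\[
K=2k\cdot100^\ell,\qquad z_w=\xi(K+a_w)\quad(w\in[2k]),\qquad\beta=\xi kK,
\]
where $\xi$ is chosen so that $\sum_wz_w=\lambda/10$. Then $\beta\le\lambda$, $z_w\asymp\lambda/\ell$, and $z_w\ge\xi\ge\lambda e^{-C_0\ell}$ for an absolute constant $C_0$.

Call $\sigma\in\{0,1\}^{2k}$ \emph{exact} if $\sum_w\sigma_wz_w=\beta$. Since $|\sum_wa_w\sigma_w|\le K/2$, this holds if and only if $\sigma$ has $k$ ones and $\sum_wa_w\sigma_w=0$. So the first $\ell$ coordinates of exact vectors range over precisely $\cC$. Every other vector has $|\sum_w\sigma_wz_w-\beta|\ge\xi$.

\paragraph{Step 3: The distributions.}
Let $\eta=300\epsilon/\ell$. If $C$ is large enough, then $\epsilon\le e^{-Cd}$ implies $\eta\le\xi/(400\ell)$. For $\chi\in\{0,1\}^\ell$, put $\zeta_w=2\chi_w-1$ for $w\le\ell$ and $\zeta_w=0$ otherwise. Define $x_w$ and $r_w$ by
\[
x_w+z_w+r_w=10z_w,\qquad\frac{r_w}{x_w+z_w}=s_w:=\frac14+\frac{\eta\zeta_w}{z_w}.
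\]
We have $|s_w-1/4|\le1/200$. Each coordinate of $v_w$ is at least $|v_w|/10$, and $\kappa\le1/10$, so $v_w\in\cK$. Add the anchor for $\beta$, with $\omega=1/2$, and assign the untreated mass to one other arm with reward zero. Neither $\bar z$ nor the context masses depend on $\chi$.

\paragraph{Step 4: The value of the program.}
We claim that for $w\in[2k]$ and $0\le o\le v_w$ with $|o|=b$,
\begin{equation}\label{eq:concave}
\varphi(v_w-o)\ge s_w(z_w-b)+\tfrac1{100}\min(b,|z_w-b|).
\end{equation}
Drop the subscript $w$. If $b\ge z$, the right side is nonpositive. If $b<z$, put $c=x+z$, so that $r=sc$. Using $o_r\le b-o_z$ and $(z-o_z)/(c-o_z)\le z/c$, we get
\begin{align*}
\varphi(v-o)&\ge(z-o_z)\frac{sc-o_r}{c-o_z}=(z-o_z)\Bigl(s+\frac{so_z-o_r}{c-o_z}\Bigr)\\
&\ge s(z-b)+\Bigl(s-\frac zc\Bigr)(b-o_z)+\frac sc\,o_z(z-b).
\end{align*}
Here $s\ge0.2$ and $z/c=(1+s)/10\in[0.12,0.13]$. The last two terms thus sum to at least $0.02\,b(z-b)/z\ge0.01\min(b,z-b)$, which proves \eqref{eq:concave}.

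Put $D_0=(\lambda/10-\beta)/4$ and $\Phi(\sigma)=\sum_{w\le\ell}\zeta_w(1-\sigma_w)$. For exact $\sigma$, the choice $o_w=(0,\sigma_wz_w,0)$ in \eqref{eq:anchor-up} gives $D\le D_0+\eta\Phi(\sigma)$.

Conversely, take any $o$ in \eqref{eq:anchor-low}. Put $b_w=|o_w|$ and $b=\sum_wb_w$. Let $\sigma_wz_w$ be a point of $\{0,z_w\}$ nearest to $b_w$, and let $E=\sum_w|b_w-\sigma_wz_w|$. By \eqref{eq:concave} and $\eta/z_w\le1/200$, the objective is at least
\begin{align*}
\frac{\lambda/10-b}4+\eta\Phi(\sigma)+\frac E{200}+\frac{(b-\beta)_+}2
&=D_0+\eta\Phi(\sigma)+\frac E{200}+\frac{|b-\beta|}4\\
&\ge D_0+\eta\Phi(\sigma)+\frac1{200}\Bigl|\sum_w\sigma_wz_w-\beta\Bigr|.
\end{align*}
If $\sigma$ is not exact, the last term is at least $\xi/200\ge2\eta\ell$, which exceeds the range of $\eta\Phi$. Hence, with $\operatorname{dist}$ denoting Hamming distance,
\begin{equation}\label{eq:code}
D=D_0+\eta\min_{\sigma\text{ exact}}\Phi(\sigma)=D_0+\eta\bigl(\operatorname{dist}(\chi,\cC)+|\chi|-\ell\bigr).
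\end{equation}

\paragraph{Step 5: Two priors.}
Draw $\chi$ uniformly from $\cC$, or uniformly from $\{0,1\}^\ell$. Under both priors its coordinates are fair and pairwise independent, using \eqref{eq:dual} for the first. So $|\chi|$ is within $\ell/200$ of $\ell/2$ with probability $1-o(1)$ as $\ell\to\infty$. A Hamming ball of radius $\ell/50$ has at most $2^{0.15\ell}$ points, so under the second prior $\operatorname{dist}(\chi,\cC)\ge\ell/50$ with probability $1-o(1)$.

By \eqref{eq:code}, outside these exceptional events the values of $h$ under the two priors are separated by $\eta\ell/100=3\epsilon$. Take $\Poi(20N)$ samples. There are at least $N$ of them except with probability $0.06$, by Chebyshev's inequality. If $N\ge N^*(d,\epsilon)$, some test therefore distinguishes the priors with both error probabilities at most $0.26+o(1)$.

Given $\chi$, the counts of different contexts are independent, and only contexts $i\le\ell$ depend on $\chi$. Let $R_{i,0}$ and $R_{i,1}$ be the two possible laws of the counts of context $i$. Their Poisson means are of order $Nz_i$ and differ by $\mathcal O(N\eta)$. Their Kullback--Leibler divergence is thus $\mathcal O(N\eta^2/z_i)$, and
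\[
\TV(R_{i,0},R_{i,1})\le\delta:=C_1\sqrt{N\eta^2\ell/\lambda}
\]
for an absolute constant $C_1$. Let $\bar R_i$ be the average of the two laws, and write $\mathrm dR_{i,j}/\mathrm d\bar R_i=1+(-1)^ju_i$. Under $\bar R_i$ we have $\E u_i=0$ and $\E u_i^2\le\E|u_i|\le\delta$.

The second prior gives the law $\bigotimes_i\bar R_i$ for these counts. The likelihood ratio of the first prior with respect to it is
\[
\E_\chi\prod_{i\le\ell}\bigl(1+(-1)^{\chi_i}u_i\bigr)=\sum_{S\subset[\ell]}\Bigl(\E_\chi\prod_{i\in S}(-1)^{\chi_i}\Bigr)\prod_{i\in S}u_i.
\]
The products of the $u_i$ are orthogonal. If $\delta\le2^{-640}$, then \eqref{eq:dual} bounds the chi-square divergence by $2^\ell\delta^{\ell/320}\le2^{-\ell}$, which contradicts the existence of the test. Therefore $N^*(d,\epsilon)\gtrsim1/(\eta^2\ell)\asymp d/\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
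Suppose that one context carries all the mass and $A=a$ always. Then $h=\bar x$ is a Bernoulli mean that can be anywhere in $[1/4,3/4]$. So $N^*\gtrsim\epsilon^{-2}$ for every $\nu$. This proves the lower bound in (a), and the lower bounds in (b) and (c) for bounded $d$. For large $d$, they are Propositions~\ref{prop:low1} and~\ref{prop:low2}.

In case (a), Theorem~\ref{thm:gap} gives $h=1-\bar z$, which a sample mean estimates with $\mathcal O(\epsilon^{-2})$ samples. Corollary~\ref{cor:plug} gives $N^*\lesssim d/\epsilon^2$ in all cases, and this also gives the sharper upper bound in (b) for bounded $d$.

Finally, let $\epsilon\ge\exp(-d^{1-\gamma})$ and $N=\lceil(C'_{\gamma/2})^2d/(\kappa^2\epsilon^2\log d)\rceil$. For large $d$ we have $m\log(2mdN)\le d^{1-\gamma/2}$. Corollary~\ref{cor:blocks}, applied with $\gamma/2$, gives $N^*\le N$.
\end{proof}

\section{Proofs for Section \ref{sec:bandit}}

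\subsection{Proof of Theorem \ref{thm:bandit}}

\begin{proof}
(a) Use the laws $P_Q$ of Appendix~\ref{app:low1}, with $t=\min(t_0,1/2)$, and put $\Delta=\omega\lambda t/24$. Call $Q$ \emph{close} if $\TV(Q,\Unif[k])\le t/2$ and \emph{far} if $\TV(Q,\Unif[k])\ge t$. Let arm $a'$ have success probability $\mu'=1-\bar z-\Delta$ for all $(W,U)$.

Let $\mathcal M_Q$ be the compatible model in which $U$ is independent of the observed variables. In this model arm $a$ has mean
\[
\mu^0=\frac\lambda2+(1-\lambda)\frac{x_0}{x_0+z_0},
\]
which does not depend on $Q$. For close $Q$, \eqref{eq:close-far} gives $\mu^0\le h\le\mu'-\Delta$. In particular $\mu'\in(0,1)$, and $\mu^*=\mu'$ in $\mathcal M_Q$.

Given $N$ samples from $Q$, we can simulate the learner in $\mathcal M_Q$, because the online rewards have the known means $\mu^0$ and $\mu'$. Declare $Q$ close if $n_a(T)\le j:=\log T/(8\log(1/\kappa))$.

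Suppose that $Q$ is far. Then $D=0$, so another model with the same offline law has arm means $1-\bar z$ and $\mu'$. In that model, safety and Markov's inequality give $\PP(n_a(T)\le j)\le2T^{-1/4}/\Delta$ once $j\le T/2$. Since $1-\bar z\in[\kappa,1-\kappa]$, each pull of $a$ contributes a factor of at most $1/\kappa$ to the likelihood ratio of $\mathcal M_Q$ against that model. The test therefore errs with probability at most
\[
\kappa^{-j}\cdot2T^{-1/4}/\Delta=2T^{-1/8}/\Delta,
\]
which is at most $1/5$ for large $T$.

If $\E\,n_a(T)\le j/5$ in $\mathcal M_Q$ for every close $Q$, then the test also errs with probability at most $1/5$ on close distributions. For $N\le cd/\log d$ with $c$ small, this contradicts Lemma~\ref{lem:tolerant}.

(b) By Corollary~\ref{cor:plug}, $|\widehat h-h|\le\Delta/4$ except with probability $1/T$. Run UCB with confidence radius $\sqrt{2\log T/n}$ after $n$ pulls, and cap the index of $a$ at $\widehat h+\Delta/4$, as in \citet{zb} and \citet{gyz}. By Hoeffding's inequality, outside an event of probability $\mathcal O(1/T)$ the offline estimate is accurate and all confidence intervals are valid. Both indices are then at least the true means, and summing the radii bounds the regret by $\mathcal O(\sqrt{T\log T})$. So the learner is safe for large $T$.

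If $h\le\mu^*-\Delta$, then on the same event the index of $a$ is at most $\mu^*-\Delta/2$, while that of $a'$ is at least $\mu^*$. Arm $a$ is then never pulled, and $\E\,n_a(T)=\mathcal O(1)$.
\end{proof}

\end{document}
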